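\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Rev}{\mathit{Rev}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal Pricing of Experiments for a\\ Privately Informed Buyer with Two Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker can act or stay passive, and has already seen a private signal about the payoff from acting. An information seller offers him a menu of experiments with upfront prices. We derive the revenue-optimal menu in closed form when the signal is the payoff plus Gaussian noise, and more generally when the buyer's beliefs are exponential tilts in the payoff. The prior and the distribution of buyer types are arbitrary. The seller prices correct advice in each state at its own monopoly price, and she degrades an experiment by giving wrong advice in the most extreme states. Menus of the resulting nested interval form suffice for every monotone payoff and every one-parameter exponential family of beliefs about the state. Threshold experiments earn at most twice as much as a posted price, which can be an arbitrarily small fraction of the optimum.
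\end{abstract}

\section{Introduction}

People who buy information usually know something already. An investor has done his own research before he orders an analyst's report, and an oil company has its own geologists before it buys a survey. What the buyer knows determines what the report is worth to him, and the seller cannot observe it. Which reports should she offer, and at what prices?

This paper studies the question for a buyer (he) with an \emph{active} action, whose payoff depends on an unknown state, and a \emph{passive} action worth zero. The seller (she) observes the state. \citet{LSX} solve this problem when the buyer's private type is a taste parameter that enters his payoff linearly and is independent of the state. Their optimal mechanism tells the buyer whether the state clears a threshold. Independence means, however, that the buyer has no private knowledge of the state. \citet{BBS} let the type be a private belief, and obtain explicit solutions for two states and two actions, or for two types. Neither solution covers a buyer who has seen a noisy signal of a real-valued payoff, even if everything is Gaussian.

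Three things make this case hard. First, an experiment is a function of the state, and each type weighs the states differently, so no single number summarizes how the types value it. Second, the types are not vertically ordered. The value of information rises and then falls with the buyer's optimism, and so does the probability he assigns to any intermediate state. In particular, the extension to correlated types outlined by \citet[Section 5.2]{LSX}, which needs the probability-weighted payoff to be monotone and convex in the type, does not apply. Third, the buyer has two outside options, and he can misreport his type and then disobey the advice.

\subsection*{Main Result}

We optimize over all \emph{one-round} mechanisms, that is, all menus of experiments with upfront prices. This is the class studied by \citet{BBS}, and by \citet{LSX} in the correlated case. Contingent payments and sequential protocols can earn more under correlation \citep{BKP}, and we do not treat them.

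Let $v(q)$ be the payoff from acting in state $q$, let $\mu_t$ be the belief of type $t$, and let $F$ be the type distribution. Suppose that $\mu_t(q)\propto e^{t\,v(q)}$ relative to some reference measure. This holds for \emph{every} prior when the buyer observes the payoff with Gaussian noise. Theorem~\ref{thm:main} shows that for \emph{every} $F$ the optimal revenue is
\[
\min_{c\in[0,1]}\ \left\{\int_{v>0} v(q)\,\sup_t \mu_t(q)\,[c-F(t-)]\dd q+\int_{v<0}|v(q)|\,\sup_t \mu_t(q)\,[F(t)-c]\dd q\right\}.
\]
The formula describes the mechanism. The seller splits the types at quantile $c$. She sells good news to the types below the split and bad news to the types above it. Each state is priced as a separate good at its own monopoly price, and at an interior $c$ both sides arrive at the same total price for full information. No regularity of $F$ and no ironing are needed. The theorem holds for all likelihood-ratio ordered beliefs that satisfy a balance condition, including symmetric log-concave location families with odd payoffs.

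The optimal experiments are not thresholds. A low type is told to act when the payoff lies in an interval $(0,b]$. If the payoff is \emph{higher} than $b$, he is told not to act. Symmetrically, a high type is warned about moderate losses but not about the largest ones. The reason is that a pessimist thinks a windfall is unlikely, so hiding it costs him little, while it spoils the experiment for the more optimistic types who might imitate him. This format matters for revenue. Threshold experiments earn at most twice the revenue of a posted price, whereas the optimal menu can earn arbitrarily many times that revenue (Proposition~\ref{prop:power}).

Section~\ref{sec:general} gives three further results. For any monotone payoff and any one-parameter exponential family of beliefs, balanced or not, every menu is dominated type by type by a menu of nested intervals (Theorem~\ref{thm:structure}). The closed form extends to any finite number of actions with increasing affine payoffs if all types are passive a priori (Theorem~\ref{thm:many}). Finally, we solve a symmetric Gaussian model in which the type shifts both tastes and beliefs. There the threshold of \citet{LSX} appears at zero correlation, and any positive correlation turns it into a bounded interval (Theorem~\ref{thm:taste}).

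\subsection*{Related Works}

\textbf{Selling information.} Besides the two papers above, \citet{Zhong} studies two states with a rich action set, and \citet{CV} give algorithms for computing optimal menus. \citet{BCVZ} bound the loss from selling only complete information, and \citet{KSY} characterize when doing so is optimal. We know of no earlier explicit solution for an arbitrary distribution of ordered beliefs over many states. Theorem~\ref{thm:main} contains the two-state, two-action problem of \citet{BBS} with interior beliefs, and our constant $c$ plays the role of the mixing weight of \citet{LSX}.

\textbf{Screening with rich allocations.} Pricing each increment against its own demand curve is the demand-profile method of \citet{Wilson}. Ratio conditions that justify simple menus appear in \citet{HH} and \citet{BBHS}. The closest result is that of \citet{Yang26}. When higher types value every allocation more, he identifies a chain of allocations that is optimal for all type distributions. Like him, we replace allocations by ones that tempt higher types less and then use only downward incentive constraints \citep[see also][]{Yang25}. The special case of our model in which values are monotone in the type is close to his setting. The general case is not, because values are not monotone, there are two chains, and preferences along a chain can cross twice, as in \citet{AM} and \citet{CIS}.

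\textbf{Information design.} \citet{GS} show that nested intervals are optimal for persuading a privately informed receiver without transfers. The idea of using the likelihood-ratio order to concentrate the active recommendation on an interval is theirs. Our seller wants payments rather than actions, so she must also determine prices, respect two outside options, and screen in both directions.

\section{Model and Problem Formulation}

\subsection{The Setup}

The state is $q\in(0,1)$. The passive action pays $0$ and the active action pays $v(q)$. The function $v$ is non-decreasing, negative on the \emph{bad} states $Q^-=(0,q_0)$ and positive on the \emph{good} states $Q^+=(q_0,1)$, where $0<q_0<1$.\footnote{States with $v=0$ affect no payoff. If they fill an interval, read $q_0$ as its left endpoint in statements about bad states and as its right endpoint in statements about good states.} Any real-valued state takes this form if $q$ is its quantile under a reference distribution. An atom then becomes an interval of equivalent states, within which the seller draws $q$ with a private coin. So finite state spaces are included.

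The buyer's type $t$ has an arbitrary distribution function $F$ with support $T\subseteq\RR$. We write $F(t-)$ for the probability of types strictly below $t$. Conditional on $t$, the state has density $\mu_t(q)>0$, which is continuous in $t$ and satisfies $\int|v|\mu_t<\infty$.

\begin{assumption}[\textbf{Ordered Beliefs}]\label{as:mlr}
For $s<t$, the ratio $\mu_t(q)/\mu_s(q)$ is non-decreasing in $q$. If $T$ is unbounded below, then $\mu_t(q)\to0$ as $t\to-\infty$ for each good $q$. If $T$ is unbounded above, then $\mu_t(q)\to0$ as $t\to\infty$ for each bad $q$.
\end{assumption}

We maintain this assumption until Section~\ref{sec:many}. It implies that $\int h\mu_t$ is non-decreasing in $t$ whenever $h$ is non-decreasing. Define
\[
e^+(t)=\int_{Q^+}v\mu_t,\qquad e^-(t)=\int_{Q^-}|v|\mu_t,\qquad e(t)=\min\{e^+(t),e^-(t)\}.
\]
These are the expected loss from never acting, the expected loss from always acting, and the value of full information. The first is non-decreasing in $t$ and the second is non-increasing. Type $t$ is a \emph{pessimist} if $e(t)=e^+(t)$ and an \emph{optimist} if $e(t)=e^-(t)$.

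The model has a mirror symmetry: subtract $v$ from both payoffs, exchange the names of the actions, and reverse the orders of states and types. We use it to omit half of several proofs.

\subsection{Formulating the Pricing Problem}

\begin{definition}[\textbf{One-Round Mechanisms}]
The buyer reports a type $t$, pays $p(t)$, observes the outcome of an experiment about $q$ that depends on the report, and then chooses an action freely. The mechanism is \emph{feasible} if reporting truthfully is optimal and at least as good as staying out.
\end{definition}

The seller maximizes $\int p\dd F$ over feasible mechanisms with measurable $p$. Let $\Rev^*$ be the supremum. Let $\pi_t(q)$ be the probability that a truthful type $t$ ends up acting in state $q$. A buyer can ignore his experiment, stay out, or copy the report and the behavior of another type. So every feasible mechanism satisfies, for all $s,t\in T$,
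\begin{align}
\text{Obedience:}&\quad \textstyle\int\pi_tv\mu_t\ \ge\ \max\{0,\int v\mu_t\},\label{eq:ob}\\
\text{IR:}&\quad \textstyle\int\pi_tv\mu_t-p(t)\ \ge\ \max\{0,\int v\mu_t\},\label{eq:ir}\\
\text{IC:}&\quad \textstyle\int\pi_tv\mu_t-p(t)\ \ge\ \int\pi_sv\mu_t-p(s).\label{eq:ic}
\end{align}
Our upper bounds use only these necessary conditions. The mechanisms we construct are checked against all deviations, including misreports followed by disobedience.

\section{The Optimal Mechanism}

\begin{definition}[\textbf{Nested Interval Mechanisms}]
A \emph{low} interval experiment recommends acting exactly on $(q_0,b]$, for some $b\in[q_0,1]$. A \emph{high} interval experiment recommends staying passive exactly on $[a,q_0]$, for some $a\in[0,q_0]$. The experiment with $b=1$, or equivalently $a=0$, is always right, and we call it \emph{full information}. In a \emph{nested interval mechanism}, prices are non-negative, every type follows an interval experiment, and the set of states in which he acts grows with his type.
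\end{definition}

Sets of states are identified up to null sets. The endpoints in the optimal mechanism come from the following curves.

\begin{definition}[\textbf{Mixed Revenue Curves}]
For $c\in[0,1]$, let
\[
R_c(q,t)=\begin{cases}\mu_t(q)\,[c-F(t-)]&\text{if }q\in Q^+,\\ \mu_t(q)\,[F(t)-c]&\text{if }q\in Q^-,\end{cases}
\qquad S^\pm(c)=\int_{Q^\pm}|v(q)|\sup_{t\in T}R_c(q,t)\dd q,
\]
and let $\Phi(c)=S^+(c)+S^-(c)$.
\end{definition}

For a good state, $v(q)R_c(q,t)$ is the revenue from selling correct advice in state $q$ alone, at type $t$'s valuation, to all types between $t$ and quantile $c$. We call a maximizer $\tau(q)$ of $R_c(q,\cdot)$ a \emph{cutoff}, and
\[
r(q)=|v(q)|\,\mu_{\tau(q)}(q)
\]
the \emph{monopoly price} of state $q$. Write $P^\pm=\int_{Q^\pm}r$.

\begin{lemma}[\textbf{Matching Cutoffs}]\label{lem:cutoffs}
The function $\Phi$ is convex and attains a finite minimum. For every minimizer $c$ there are cutoffs $\tau$ and a \emph{pivot} type $k\in T$ with the following properties.
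\begin{enumerate}
\item $\tau$ is non-decreasing on $Q^+$ and on $Q^-$, with $\tau\le k$ on $Q^+$ and $\tau\ge k$ on $Q^-$.
\item $P^+$ and $P^-$ are finite, and $P:=cP^++(1-c)P^-$ equals $\min\{P^+,P^-\}$.
\item If $c=0$, then $k=\min T$. If $c=1$, then $k=\max T$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:cutoffs}. We need one more definition. Let
\[
H_t=\{q:\mu_t(q)\ge\mu_s(q)\text{ for all }s\le t\},\qquad L_t=\{q:\mu_t(q)\ge\mu_s(q)\text{ for all }s\ge t\}.
\]
By Assumption~\ref{as:mlr}, $H_t$ is an upper set of states and $L_t$ is a lower set.

\begin{definition}[\textbf{Balance}]
An instance is \emph{balanced} if, for every $t\in T$,
\[
\int_{H_t\cap Q^+}v\mu_t\ge e(t)\qquad\text{and}\qquad\int_{L_t\cap Q^-}|v|\mu_t\ge e(t).
\]
\end{definition}

In words, mistakes on either of these two tails would cost a type the whole value of information. Balance does not depend on the probabilities of the types, and it holds in the standard models of a private signal.

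\begin{lemma}[\textbf{Balanced Instances}]\label{lem:balanced}
The following instances satisfy Assumption~\ref{as:mlr} and are balanced.
\begin{enumerate}
\item \emph{Exponential tilts in the payoff:} $\mu_t(q)=e^{t\,v(q)-A(t)}$, where $T$ lies in the interior of the set on which $A(t)=\log\int e^{tv}$ is finite.
\item \emph{Location families:} under type $t$ a real state equals $t+\varepsilon$, where $\varepsilon$ has a positive, symmetric, log-concave density, and the payoff is an odd non-decreasing function of that state.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:balanced} for the proof. Case 1 includes any prior $G$ over payoffs together with a signal $z=v+N(0,\sigma^2)$: take the reference measure proportional to $e^{-v^2/2\sigma^2}\dd G(v)$, and $t=z/\sigma^2$. It also includes every model with two states and interior beliefs.

\begin{theorem}[\textbf{An Optimal Menu in Closed Form}]\label{thm:main}
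Consider a balanced instance satisfying Assumption~\ref{as:mlr}, with any type distribution $F$. Take $c,\tau,k,P$ from Lemma~\ref{lem:cutoffs}, and let
\[
E_t=\{q\in Q^+:\tau(q)>t\}\ \cup\ \{q\in Q^-:\tau(q)<t\}.
\]
Give type $t$ the wrong recommendation on $E_t$ and the right one elsewhere, and charge
\[
p^*(t)=P-\int_{E_t}r(q)\dd q.
\]
This is a feasible nested interval mechanism, it is optimal among all one-round mechanisms, and
\[
\Rev^*=\min_{c\in[0,1]}\Phi(c).
\]
Types $t\le k$ receive low experiments and types $t\ge k$ receive high ones. The payment is non-decreasing up to $k$ and non-increasing afterwards. The buyer's gain from participating is non-decreasing among pessimists and non-increasing among optimists.
\end{theorem}

\begin{remark}\label{rem:regular}
Take exponential tilts in the payoff, with posterior mean $m(t)=A'(t)$, and let $F$ have a log-concave density $f$. Then $\log R_c(q,\cdot)$ is strictly concave where $R_c>0$, with derivative $v(q)-\psi(t)$, where
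\[
\psi(t)=m(t)+\frac{f(t)}{c-F(t)}.
\]
So an interior type with $F(t)<c$ is told to act if and only if $0<v(q)\le\psi(t)$. An interior type with $F(t)>c$ is told to stay passive if and only if $\psi(t)\le v(q)<0$. The ratio $(c-F)/f$ is the same one that appears in the mixed virtual value $t-(c-F)/f$ of \citet{LSX}.
\end{remark}

\begin{remark}
With $n$ states, at most $n$ informative experiments are needed. In the proof of Lemma~\ref{lem:cutoffs}, choose $P$ to be an endpoint of one of the two intervals. Then at most one state is split between two cutoffs, so the numbers of values of $\tau$ on $Q^+$ and on $Q^-$ add up to at most $n+1$. Each value gives one informative experiment, and full information is counted twice. For $n=2$ this is the bound of \citet{BBS}.
\end{remark}

\begin{remark}
The formula can fail without balance. Take payoffs $(-11,1,1)$ and two equally likely types with beliefs $(0.6,0.3,0.1)$ and $(0.1,0.1,0.8)$. Then $\Phi(c)\ge0.3c+0.8(c-0.5)+1.1(1-c)=0.7$, while the expected value of full information is $0.65$. The interval structure still holds in this example, by Theorem~\ref{thm:structure}.
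\end{remark}

\subsection{An Example}\label{sec:example}

An investor's return $y$ and his own forecast $t$ are standard normal with correlation $\rho\in(0,1)$. Up to rescaling $t$, this is the setting of Remark~\ref{rem:regular}. By symmetry and convexity $c=1/2$, and
\[
\psi(t)=\rho t+\frac{1-\rho^2}{\rho}\cdot\frac{f(t)}{\frac12-F(t)}.
\]
An investor with $t<0$ is told to invest when $0<y\le\psi(t)$. An investor with $t>0$ is told to stay out when $\psi(t)\le y<0$.

Let $\rho^2=1/2$. Forecasts below about $-0.88$ have $\psi(t)<0$, and these investors buy nothing. At $t=-0.5$, the investor learns of returns up to $0.95$ and misses all larger ones. At $t=-0.25$, the limit is $2.59$. Only $t=0$ receives full information.

\subsection{The Power of Non-Monotone Experiments}

Let $\Rev_{\mathrm{post}}$ be the best revenue from posting one price for full information. Let $\Rev_{\mathrm{mono}}$ be the best revenue from feasible mechanisms in which every $\pi_t$ is non-decreasing in $q$. This class contains all menus of threshold experiments.

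\begin{proposition}\label{prop:power}
Under Assumption~\ref{as:mlr}, $\Rev_{\mathrm{mono}}\le2\Rev_{\mathrm{post}}$, and with $n$ states $\Rev^*\le n\Rev_{\mathrm{post}}$. For every $n\ge2$ and $\delta>0$, there is an $n$-state instance with exponential tilts in the payoff in which $\Rev^*\ge(n-1-\delta)\Rev_{\mathrm{post}}>0$.
\end{proposition}

So threshold experiments guarantee no positive fraction of the optimal revenue. The proof is in Appendix~\ref{app:power}.

\section{Proof of the Main Theorem}

We first show that every $\Phi(c)$ bounds the revenue of every feasible mechanism. This step does not use balance. We then show that the mechanism of Theorem~\ref{thm:main} is feasible and attains the bound.

\subsection{Properties of Feasible Mechanisms}

\begin{lemma}\label{lem:sign}
Let $|h|\le|v|$, with $h\le0$ on $(0,b)$ and $h\ge0$ on $(b,1)$. If $\int h\mu_s=0$, then $\int h\mu_t\ge0$ for all $t\ge s$.
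\end{lemma}
\begin{proof}
If $b\in\{0,1\}$, then $h=0$ almost everywhere. Otherwise let $\ell=\mu_t/\mu_s$. Then $\int h\mu_t=\int h\,[\ell-\ell(b)]\,\mu_s$, and the integrand is non-negative.
\end{proof}

Let $V_t(b)=\int_{q_0}^bv\mu_t$ be type $t$'s payoff from following a low experiment. Given a feasible mechanism, define $b(t)\in[q_0,1]$ by $V_t(b(t))=\int\pi_tv\mu_t$. This is possible by \eqref{eq:ob}. Lemma~\ref{lem:sign}, applied to $h=(\pi_s-\one_{(q_0,b(s)]})v$, gives $V_t(b(s))\le\int\pi_sv\mu_t$ for $s\le t$. With \eqref{eq:ir} and \eqref{eq:ic}, we obtain
\begin{equation}\label{eq:down}
V_t(b(t))-p(t)\ \ge\ \max\{0,\ V_t(b(s))-p(s)\}\qquad\text{for all }s\le t.
\end{equation}
The function $b(\cdot)$ need not be monotone, so the next proof works with its running maximum.

\begin{lemma}[\textbf{Upper Bound}]\label{lem:upper}
Every feasible mechanism has revenue at most $\Phi(c)$, for every $c\in[0,1]$.
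\end{lemma}
\begin{proof}
Take types $t_1\le\dots\le t_n$. Put $b_i=b(t_i)$, $p_i=p(t_i)$, $(b_0,p_0)=(q_0,0)$, and $B_i=\max_{j\le i}b_j$. We claim that
\begin{equation}\label{eq:record}
p_i\ \le\ \bar p_i:=\sum_{j=1}^i\int_{B_{j-1}}^{B_j}v\mu_{t_j}.
\end{equation}
This holds for $i=0$. For $i\ge1$, choose $j<i$ with $b_j=B_{i-1}$. By \eqref{eq:down} and induction,
\[
p_i\le p_j+V_{t_i}(b_i)-V_{t_i}(b_j)\le\bar p_{i-1}+V_{t_i}(B_i)-V_{t_i}(B_{i-1})=\bar p_i.
\]

Now let $c>0$, $\delta=c/(n+1)$ and $u\in(0,1)$, and choose the quantiles $t_i=F^{-1}((i-u)\delta)$. Then $F(t_j-)\le j\delta$, so $(n+1-j)\delta\le c-F(t_j-)$. Since $\bar p_i\ge0$, \eqref{eq:record} gives
\[
\delta\sum_{i=1}^n\max\{p_i,0\}\ \le\ \sum_{j=1}^n(n+1-j)\,\delta\int_{B_{j-1}}^{B_j}v\mu_{t_j}\ \le\ \sum_{j=1}^n\int_{B_{j-1}}^{B_j}v(q)R_c(q,t_j)\dd q\ \le\ S^+(c).
\]
Integrating over $u$ and letting $n\to\infty$ yields $\int_0^c\max\{p(F^{-1}(x)),0\}\dd x\le S^+(c)$. This also holds at $c=0$, where $S^+(0)=0$. By symmetry the quantiles above $c$ contribute at most $S^-(c)$.
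\end{proof}

To verify feasibility, it is convenient to measure payoffs against free full information. The \emph{cost} to type $t$ of paying $p$ and taking the wrong action on a set $E$ is $p+\int_E|v|\mu_t$. The two outside options, never acting and always acting, cost $e^+(t)$ and $e^-(t)$. By the cost of a menu entry we mean its cost when its advice is followed.

\begin{lemma}[\textbf{Joining the Two Sides}]\label{lem:glue}
Assign interval experiments with non-negative prices to a set of types.
\begin{enumerate}
\item If each type's own entry costs him no more than any other entry or either outside option, the mechanism is feasible.
\item Suppose that type $k$ receives full information, types $t\le k$ receive low experiments, and types $t\ge k$ receive high ones. Then it is enough to compare, for each $t\le k$, with the low entries and with never acting, and for each $t\ge k$, with the high entries and with always acting.
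\end{enumerate}
\end{lemma}
\begin{proof}
A low experiment recommends acting only in good states, so every type is willing to follow that recommendation. Disobeying the other recommendation then means always acting, which is available for free. High experiments are symmetric. This proves part 1.

For part 2, let $P$ be the price paid by $k$, and let $t\le k$. Full information is a low entry, so $t$'s own cost is at most $P$. Under a high entry, and under always acting, the loss $|v|\one_{(0,a)}$ is non-increasing in $q$. Such an option therefore costs $t$ at least as much as it costs $k$, and it costs $k$ at least $P$. The case $t\ge k$ is symmetric.
\end{proof}

\subsection{Deriving the Optimal Mechanism}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cutoffs}, $E_k$ is empty. For $t\le k$, the set $E_t$ is an upper subset of $Q^+$ that shrinks as $t$ rises. For $t\ge k$, it is a lower subset of $Q^-$ that grows. So the experiments are nested intervals, and $p^*$ has the stated shape.

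\medskip\noindent\emph{Step 1: $P\le e(k)$.} We first record a consequence of balance:
\begin{equation}\label{eq:pess}
\text{if $t$ is a pessimist, then }Q^+\subseteq H_t.
\end{equation}
Indeed, otherwise the upper set $H_t$ misses an interval of good states, and $\int_{H_t\cap Q^+}v\mu_t<e^+(t)=e(t)$. If $k$ is a pessimist, then \eqref{eq:pess} and $\tau\le k$ give $r\le v\mu_k$ on $Q^+$. Hence $P\le P^+\le e^+(k)=e(k)$. If $k$ is an optimist, symmetry gives $P\le P^-\le e^-(k)=e(k)$.

\medskip\noindent\emph{Step 2: feasibility.} By Lemma~\ref{lem:glue} and symmetry, it suffices to fix $t\le k$, show that $p^*(t)\ge0$, and compare $t$'s entry with the low entries and with never acting. If $c=0$, then $t=k$ and Step 1 settles this. So let $c>0$, which gives $P=P^+$. For an upper set $E\subseteq Q^+$, define
\[
K(E)=\int_{Q^+\setminus E}r+\int_Ev\mu_t=P+\int_E(v\mu_t-r).
\]
For $s\le k$ we have $p^*(s)=\int_{Q^+\setminus E_s}r\ge0$, and the entry of $s$ costs type $t$ exactly $K(E_s)$. Never acting costs $K(Q^+)$. We show that $E_t$ minimizes $K$. Upper sets are nested, so there are three cases.

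\emph{(a) $E\subseteq E_t$.} For $q\in E_t$ we have $t<\tau(q)$. Since $c>0$, the maximum of $R_c(q,\cdot)$ is positive, so
\[
c-F(t-)\ \ge\ c-F(\tau(q)-)\ >\ 0.
\]
Then $R_c(q,t)\le R_c(q,\tau(q))$ forces $\mu_t(q)\le\mu_{\tau(q)}(q)$. Thus $v\mu_t\le r$ on $E_t$, and $K(E_t)\le K(E)$. In particular, $K(E_t)\le K(\emptyset)=P$.

\emph{(b) $E_t\subseteq E\subseteq H_t$.} For $q\in E\setminus E_t$ we have $\tau(q)\le t$ and $q\in H_t$. So $v\mu_t\ge r$ there, and again $K(E_t)\le K(E)$.

\emph{(c) $E\not\subseteq H_t$.} Here type $t$ may be paying more for some states than they are worth to him, so a comparison state by state is not available. But both sets are upper sets, so $H_t\subseteq E\subseteq Q^+$. Moreover, $t$ is an optimist by \eqref{eq:pess}. Balance, $t\le k$, Step 1 and case (a) now give
\[
K(E)\ \ge\ \int_{H_t}v\mu_t\ \ge\ e(t)\ =\ e^-(t)\ \ge\ e^-(k)\ \ge\ P\ \ge\ K(E_t).
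\]

\medskip\noindent\emph{Step 3: revenue.} By Fubini's theorem and $P=cP^++(1-c)P^-$,
\begin{align*}
\int p^*\dd F&=P-\int_{Q^+}r(q)F(\tau(q)-)\dd q-\int_{Q^-}r(q)[1-F(\tau(q))]\dd q\\
&=\int_{Q^+}r(q)[c-F(\tau(q)-)]\dd q+\int_{Q^-}r(q)[F(\tau(q))-c]\dd q=\Phi(c).
\end{align*}
By Lemma~\ref{lem:upper}, no feasible mechanism earns more.

\medskip\noindent\emph{Step 4: the buyer's gain.} Let $s<t$ be pessimists, so both get $0$ by staying out. Type $t$ obtains at least as much as $s$ does from the entry of $s$. For a low entry this follows from \eqref{eq:pess}. For a high entry it holds because $\pi_sv$ is non-decreasing. Optimists are symmetric.
\end{proof}

\section{Generalizations}\label{sec:general}

\subsection{Arbitrary Monotone Payoffs}

Without balance, the monopoly prices may not be incentive compatible. The interval structure needs only the following condition.

\begin{assumption}[\textbf{Unimodal Increments}]\label{as:uni}
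For every interval $I$ contained in $Q^+$ or in $Q^-$, the function $t\mapsto\int_I|v|\mu_t$ is quasi-concave on $T$.
\end{assumption}

Appendix~\ref{app:balanced} verifies this for every exponential family $\mu_t(q)=e^{t\,x(q)-A(t)}$ with $x$ non-decreasing, and for every non-decreasing $v$.

\begin{theorem}[\textbf{Nested Intervals Suffice}]\label{thm:structure}
Under Assumptions~\ref{as:mlr} and~\ref{as:uni}, for every feasible one-round mechanism there is a feasible nested interval mechanism in which every type pays at least as much.
\end{theorem}

\begin{proof}
First restrict the given mechanism to finitely many types, labeled $1<\dots<n$, with prices $p_i^0$. Let $k$ be a type with the highest equilibrium cost $e^+(k)-\int\pi_kv\mu_k+p_k^0$, and call this cost $P$. Every $p_i^0$ is at most $P$. If $P<0$, give everyone full information for free. Otherwise we give $k$ full information at price $P$ and construct entries for the types below him. The construction above him is symmetric, and Lemma~\ref{lem:glue} joins the two.

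Fix $(b_0,p_0)=(q_0,0)$ and $(b_k,p_k)=(1,P)$. Consider all choices of $b_i\in[q_0,1]$ and $p_i\in[p_i^0,P]$, for $0<i<k$, such that
\begin{equation}\label{eq:relaxed}
V_i(b_i)-p_i\ \ge\ V_i(b_j)-p_j\qquad\text{for all }0\le j<i\le k.
\end{equation}
This set is compact. It is non-empty by \eqref{eq:down}, since the utility of $k$ has not changed. Choose a point that maximizes $\sum p_i$ and, subject to that, $\sum b_i$.

\emph{(i) For each $0<s<k$, some type $i>s$ is indifferent between entries $i$ and $s$.} If $b_s=1$, the constraint of $k$ forces $p_s=P$, and $i=k$ works. If $b_s<1$ and all constraints toward entry $s$ were slack, we could raise $b_s$.

\emph{(ii) $p_0\le p_1\le\dots\le p_k$.} Otherwise let $s$ be the first index with $p_{s+1}<p_s$. Then $s+1<k$, because $p_s\le P$. Take any $j<s$. We have $p_j\le p_s$, so \eqref{eq:relaxed} for type $s$ implies $b_j\le b_s$. The inequality
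\[
\int_{b_j}^{b_s}v\mu_t\ \ge\ p_s-p_j
\]
holds for $t=s$ by \eqref{eq:relaxed}. It also holds for the type $i$ from (i), who likes entry $s$ as much as his own. By Assumption~\ref{as:uni} it holds for $t=s+1$. So type $s+1$ weakly prefers entry $s$ to all earlier entries. Replacing his entry by a copy of entry $s$ therefore preserves \eqref{eq:relaxed} and raises $\sum p_i$, a contradiction.

\emph{(iii) No type strictly prefers a later entry.} Otherwise move every such type to his favorite among the entries $0,\dots,k$. Every type then holds a favorite, so \eqref{eq:relaxed} still holds. By (ii), a type who moves pays at least as much as before. He is strictly better off, so his endpoint $b$ has strictly increased. This contradicts the choice of the maximizer.

By (ii) and \eqref{eq:relaxed}, prices are non-negative and the $b_i$ are non-decreasing. This proves the theorem for finitely many types.

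For general $T$, index interval experiments by the measure $\lambda\in[0,1]$ of the set on which they recommend acting. Costs are continuous in $\lambda$. The space $\prod_{t\in T}([0,1]\times[0,e(t)])$ of assignments $(\lambda(t),p(t))$ is compact by Tychonoff's theorem. We require that $\lambda$ be non-decreasing, that $p$ be at least the original price, and that the inequalities in part 1 of Lemma~\ref{lem:glue} hold. These are closed conditions involving at most two types each, and we have shown that any finitely many can be met. Hence all can be met. The resulting $p$ is measurable, because incentive compatibility makes it monotone on the types with low experiments and on the types with high ones.
\end{proof}

\subsection{Many Actions}\label{sec:many}

Let the buyer have finitely many actions $a$ with payoffs $u_a(q)=\alpha_ax(q)-\beta_a$, where $\alpha_a\ge0$ and $x$ is non-decreasing. One of them is the passive action $u_0=0$. For example, the actions may be different scales of investment. Beliefs are $\mu_t(q)=e^{t\,x(q)-A(t)}$, with $T$ in the interior of the domain of $A$. Put $v=\max_au_a$, and assume that $Q^+=\{v>0\}$ has positive measure.

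\begin{theorem}\label{thm:many}
In this model, suppose that the passive action is optimal a priori for every type. Let $F$ be arbitrary, and for $q\in Q^+$ let $\tau(q)$ be the smallest maximizer of $\mu_t(q)[1-F(t-)]$. The following one-round mechanism is optimal. Type $t$ is recommended a best action if $q\in Q^+$ and $\tau(q)\le t$, and the passive action otherwise. He pays
\[
\int_{\{q\in Q^+:\ \tau(q)\le t\}}v(q)\,\mu_{\tau(q)}(q)\dd q.
\]
\end{theorem}

The proof is in Appendix~\ref{app:many}. We do not solve the many-action problem in which different types have different default actions.

\subsection{Private Tastes Together with Private Beliefs}

Return to two actions, and let the type affect the payoff as well. Suppose that $t$ has a positive, symmetric, log-concave density $f$ on $\RR$. Given $t$, the state $y$ has the density $\mu_t$ of $N(\rho t,\sigma^2)$, where $\rho\ge0$. Acting pays $y+\kappa t$, where $\kappa>0$. Put $w(y,t)=(y+\kappa t)\mu_t(y)$. For $y>0$, let $\tau(y)$ maximize $w(y,t)[\frac12-F(t)]$ over $t\le0$. Let $I_0=(0,\infty)$, and for $t<0$ let
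\[
I_t=\left\{y>-\kappa t:\ \frac{\kappa}{y+\kappa t}+\frac{\rho\,(y-\rho t)}{\sigma^2}\le\frac{f(t)}{\frac12-F(t)}\right\}.
\]

\begin{theorem}\label{thm:taste}
In this model, the following one-round mechanism is optimal. For each $t\le0$, type $t$ is told to act if and only if $y\in I_t$, and type $-t$ is told to stay passive if and only if $-y\in I_t$. Both pay $\int_{I_t}w(y,\tau(y))\dd y$.
\end{theorem}

At $\rho=0$, the condition $y\in I_t$ reads $y+\kappa[t-(\frac12-F(t))/f(t)]\ge0$. This is the mixed virtual value threshold of \citet{LSX}. For every $\rho>0$ and $t<0$, the left side in the definition of $I_t$ is convex in $y$ and tends to infinity at both ends, so $I_t$ is a bounded interval or empty. The proof is in Appendix~\ref{app:taste}.

\begin{thebibliography}{99}

\bibitem[Araujo and Moreira(2010)]{AM} A.~Araujo and H.~Moreira. Adverse selection problems without the Spence--Mirrlees condition. \emph{Journal of Economic Theory} 145, 2010.

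\bibitem[Babaioff et~al.(2012)]{BKP} M.~Babaioff, R.~Kleinberg, and R.~Paes Leme. Optimal mechanisms for selling information. In \emph{EC}, 2012.

\bibitem[Bergemann et~al.(2018)]{BBS} D.~Bergemann, A.~Bonatti, and A.~Smolin. The design and price of information. \emph{American Economic Review} 108, 2018.

\bibitem[Bergemann et~al.(2021)]{BBHS} D.~Bergemann, A.~Bonatti, A.~Haupt, and A.~Smolin. The optimality of upgrade pricing. In \emph{WINE}, 2021.

\bibitem[Bergemann et~al.(2022)]{BCVZ} D.~Bergemann, Y.~Cai, G.~Velegkas, and M.~Zhao. Is selling complete information (approximately) optimal? In \emph{EC}, 2022.

\bibitem[Cai and Velegkas(2021)]{CV} Y.~Cai and G.~Velegkas. How to sell information optimally: an algorithmic study. In \emph{ITCS}, 2021.

\bibitem[Chen et~al.(2022)]{CIS} C.-H.~Chen, J.~Ishida, and W.~Suen. Signaling under double-crossing preferences. \emph{Econometrica} 90, 2022.

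\bibitem[Guo and Shmaya(2019)]{GS} Y.~Guo and E.~Shmaya. The interval structure of optimal disclosure. \emph{Econometrica} 87, 2019.

\bibitem[Haghpanah and Hartline(2021)]{HH} N.~Haghpanah and J.~Hartline. When is pure bundling optimal? \emph{Review of Economic Studies} 88, 2021.

\bibitem[Kuwahara et~al.(2026)]{KSY} K.~Kuwahara, K.~Shimizu, and A.~Yago. When is posted pricing optimal for selling information? arXiv:2612.03040, 2026.

\bibitem[Liu et~al.(2021)]{LSX} S.~Liu, W.~Shen, and H.~Xu. Optimal pricing of information. In \emph{EC}, 2021. Section numbers refer to the full version on arXiv.

\bibitem[Milgrom and Segal(2002)]{MS} P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica} 70, 2002.

\bibitem[Wilson(1993)]{Wilson} R.~Wilson. \emph{Nonlinear Pricing}. Oxford University Press, 1993.

\bibitem[Yang(2025)]{Yang25} F.~Yang. Costly multidimensional screening. Manuscript, 2025.

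\bibitem[Yang(2026)]{Yang26} F.~Yang. Screening frontiers. arXiv:2602.20087, 2026.

\bibitem[Zhong(2018)]{Zhong} W.~Zhong. Selling information. arXiv:1809.06770, 2018.

\end{thebibliography}

\appendix

\section{Matching Cutoffs: Proof of Lemma~\ref{lem:cutoffs}}\label{app:cutoffs}

We describe the good states. The bad states are symmetric.

\medskip\noindent\textbf{Domination.} For $s\le t$, the ratio $\mu_s/\mu_t$ is non-increasing and $\int_{Q^-}\mu_s\le1$. Hence
\begin{equation}\label{eq:dom}
\mu_s(q)\ \le\ \mu_t(q)\Big/\int_{Q^-}\mu_t\qquad\text{for all }q\in Q^+.
\end{equation}
This gives the integrability and the dominated convergence used below.

\medskip\noindent\textbf{Monotone maximizers.} Let $0<c<1$, or let $c=1$ with $T$ bounded above. The function $R_c(q,\cdot)$ is upper semicontinuous. It is positive exactly on $\{t\in T:F(t-)<c\}$, which is non-empty and bounded above. If $T$ is unbounded below, it tends to $0$ as $t\to-\infty$. So its maximizers form a non-empty compact set, with least element $\underline\tau_c(q)$ and greatest element $\overline\tau_c(q)$. Among the maximizers, $\mu_t(q)$ is non-decreasing in $t$, because $c-F(t-)$ is positive and non-increasing.

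Both selections are non-decreasing in $q$. To see this, let $q<q'$, let $t$ be a maximizer at $q$, and let $t'<t$ be a maximizer at $q'$. By Assumption~\ref{as:mlr},
\[
1\le\frac{R_c(q,t)}{R_c(q,t')}\le\frac{R_c(q',t)}{R_c(q',t')}\le1,
\]
so both types are maximizers at both states.

Let $\underline P^+(c)\le\overline P^+(c)$ be the values of $P^+$ under the two selections. Every value between them is attained by a non-decreasing selection. Indeed, use $\underline\tau_c$ below a state $z$ and $\overline\tau_c$ above it, and note that $P^+$ is continuous in $z$. Define $\underline P^-(c)\le\overline P^-(c)$ in the same way.

\medskip\noindent\textbf{Derivatives.} The function $c\mapsto\sup_tR_c(q,t)$ is a supremum of affine functions, and every maximizer $t$ supplies a subgradient $\mu_t(q)$. As $c'\to c$, the maximizers at $c'$ stay in a compact set, and their limit points are maximizers at $c$. One-sided derivatives of a convex function are one-sided limits of its subgradients. So the left and right derivatives at $c$ are the least and the greatest value of $\mu_t(q)$ over the maximizers. Integrating, the left and right derivatives of $\Phi$ at $c\in(0,1)$ are
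\[
\underline P^+(c)-\overline P^-(c)\qquad\text{and}\qquad\overline P^+(c)-\underline P^-(c).
\]
The function $\Phi$ is convex, and it is finite on $(0,1)$. Its integrand is non-negative and lower semicontinuous in $c\in[0,1]$. So $\Phi$ is lower semicontinuous by Fatou's lemma, and it attains its minimum.

\medskip\noindent\textbf{An interior minimizer.} The left derivative is at most $0$ and the right derivative is at least $0$. So the intervals $[\underline P^+(c),\overline P^+(c)]$ and $[\underline P^-(c),\overline P^-(c)]$ intersect. Choose $P$ in both, and choose monotone cutoffs with $P^+=P^-=P$. Let $k=F^{-1}(c)$, so that $F(k-)\le c\le F(k)$. On $Q^+$ we have $F(\tau(q)-)<c$, which gives $\tau\le k$. On $Q^-$ we have $F(\tau(q))>c$, which gives $\tau\ge k$.

\medskip\noindent\textbf{A boundary minimizer.} Suppose that $1$ is a minimizer; the case of $0$ is symmetric. Then $\underline P^+(c)\le\overline P^-(c)$ for all $c\in(0,1)$. The left side is positive and non-decreasing in $c$. As $c\uparrow1$, the cutoffs of bad states tend to $\sup T$. If $T$ were unbounded above, Assumption~\ref{as:mlr} and the mirror image of \eqref{eq:dom} would give $\overline P^-(c)\to0$, a contradiction. So $k=\max T$ exists, and $\overline P^-(c)\to e^-(k)$. The left derivative of $S^+$ is left-continuous, so $\underline P^+(1)\le e^-(k)$. Take $\tau=\underline\tau_1$ on $Q^+$. Take $\tau=k$ on $Q^-$, where $R_1(q,k)=0$ is the maximum. Then $P=P^+\le e^-(k)=P^-$. \qed

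\section{Verifying the Assumptions}\label{app:balanced}

\subsection{Proof of Lemma~\ref{lem:balanced}}

By symmetry it suffices to check the limit as $t\to-\infty$ and the first inequality in the definition of balance.

\emph{Exponential tilts.} The ratio $\mu_t/\mu_s$ is proportional to $e^{(t-s)v}$, which is non-decreasing. For $t<0$ we have $\mu_t(q)\le e^{t\,v(q)}/q_0$, which tends to $0$ in good states. Let $m(t)=A'(t)=\Ex_t[v]$, an increasing function. Since $\partial_t\log\mu_t(q)=v(q)-m(t)$, the set $H_t$ contains $\{v\ge m(t)\}$. If $m(t)\le0$, it contains $Q^+$, and the integral equals $e^+(t)\ge e(t)$. If $m=m(t)>0$, then
\[
\Ex_t[v\,\one_{v\ge m}]\ \ge\ \Ex_t[\max\{v-m,0\}]\ =\ \Ex_t[\max\{m-v,0\}]\ \ge\ e^-(t).
\]

\emph{Location families.} A log-concave density has monotone likelihood ratios and vanishes at infinity. A symmetric one is also peaked at $0$, so $H_t$ contains all states at or above $t$. If $t\le0$, it contains $Q^+$. If $t>0$, write $\nu$ for the odd payoff function. Then
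\[
\Ex[\nu(t+\varepsilon)\one_{\varepsilon\ge0}]\ \ge\ \Ex[\nu(\varepsilon)\one_{\varepsilon\ge0}]\ =\ \Ex[\max\{-\nu(\varepsilon),0\}]\ \ge\ e^-(t).
\]
This proves the lemma. \qed

\subsection{Exponential Families Satisfy Assumption~\ref{as:uni}}

This is the classical variation-diminishing property, and we include a short proof. Let $t_1<t_2<t_3$ and $\lambda>0$, and put $h=|v|\one_I-\lambda$. Suppose that $\int h\mu_{t_1}>0$ and $\int h\mu_{t_3}>0$. We must show that $\int h\mu_{t_2}>0$.

Since $|v|$ is monotone on $I$, the set $J=\{h>0\}$ is an interval. Let $x_1\le x_2$ be the infimum and supremum of $x$ on $J$. At least one of them is finite, since $J$ lies on one side of $q_0$. Choose $\alpha,\beta\ge0$ such that the convex function
\[
\gamma(x)=\alpha e^{(t_1-t_2)x}+\beta e^{(t_3-t_2)x}
\]
equals $1$ at each finite $x_i$. Take $\alpha=0$ if $x_1=-\infty$, take $\beta=0$ if $x_2=\infty$, and require $\gamma'(x_1)=0$ if $x_1=x_2$. Then $\gamma(x(q))\le1$ on $J$ and $\gamma(x(q))\ge1$ off $J$. Hence $\int h\mu_{t_2}\ge\int h\,\gamma(x)\,\mu_{t_2}$. The right side is a non-zero, non-negative combination of $\int h\mu_{t_1}$ and $\int h\mu_{t_3}$, so it is positive. \qed

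\section{Monotone Experiments: Proof of Proposition~\ref{prop:power}}\label{app:power}

Let $c$ be the probability that the buyer is a pessimist. If $F(t-)<c$, then $t$ is a pessimist, and the price $e^+(t)$ sells full information to a mass of at least $c-F(t-)$. Together with the analogous argument for optimists, this gives
\begin{equation}\label{eq:post}
e^+(t)[c-F(t-)]\le\Rev_{\mathrm{post}},\qquad e^-(t)[F(t)-c]\le\Rev_{\mathrm{post}}\qquad\text{for all }t\in T.
\end{equation}
With $n$ states, each state therefore contributes at most $\Rev_{\mathrm{post}}$ to $\Phi(c)$. Lemma~\ref{lem:upper} gives $\Rev^*\le n\Rev_{\mathrm{post}}$.

Next suppose that every $\pi_s$ is non-decreasing. Define $b(s)\in[0,1]$ by $b(s)e^+(s)=\int\pi_sv\mu_s$. The function $h=(\pi_s-b(s)\one_{Q^+})v$ satisfies the hypothesis of Lemma~\ref{lem:sign}. So \eqref{eq:down} holds with $V_t(b)=b\,e^+(t)$. The proof of Lemma~\ref{lem:upper} now applies, with $[0,1]$ in place of $[q_0,1]$ and the constant $e^+(t)$ in place of $v\mu_t$. It bounds the revenue from quantiles below $c$ by $\sup_te^+(t)[c-F(t-)]$. The other side is symmetric, and \eqref{eq:post} gives $\Rev_{\mathrm{mono}}\le2\Rev_{\mathrm{post}}$.

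For the lower bound, take states $j=0,\dots,n-1$ with payoffs $v_j=j-\frac12$. Their reference weights are proportional to $g_0=1$ and $g_j=\epsilon e^{-Mj^2/2}/v_j$ for $j\ge1$. The types are $t_i=iM$ for $i=1,\dots,n-1$, with $1-F(t_i-)=e^{-M(i^2-1)/2}$. Fix $M$ and let $\epsilon\to0$. All types become pessimists, and for $j\ge1$,
\[
v_j\Pr(j\mid t_i)\,[1-F(t_i-)]=(1+o(1))\,\epsilon e^{M/2}e^{-M(i-j)^2/2}.
\]
The slope of $S^+$ is $O(\epsilon)$, while $S^-(c)\ge(1-c)e^-(t_{n-1})$ and $e^-(t_{n-1})\to\frac12$. So $c=1$ minimizes $\Phi$ for small $\epsilon$. Theorem~\ref{thm:main} gives
\[
\Rev^*=S^+(1)\ge(1+o(1))\,(n-1)\,\epsilon e^{M/2}.
\]
On the other hand,
\[
\Rev_{\mathrm{post}}=\max_ie^+(t_i)[1-F(t_i-)]\le(1+o(1))\,(1+ne^{-M/2})\,\epsilon e^{M/2}.
\]
Taking $M$ large completes the proof. \qed

\section{Proofs for Section~\ref{sec:general}}

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

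Let $x_0$ be the largest value of $x$ at which the passive action is optimal. Then $Q^+=\{x>x_0\}$, and the posterior mean $m(t)=A'(t)$ is at most $x_0$ for every type. Hence $Q^+=(q_0,1)$, up to an endpoint, with $0<q_0<1$. The set $T$ is bounded above, since otherwise $m(t)$ would tend to the essential supremum of $x$, which exceeds $x_0$. For $t<0$ we have $\mu_t(q)\le e^{t(x(q)-x_0)}/q_0$. So the maximizers $\tau(q)$ exist and are non-decreasing, as in Appendix~\ref{app:cutoffs}.

\emph{Feasibility.} Every type is willing to follow every experiment in the menu. A non-passive recommendation is optimal state by state. The passive recommendation only rules out states with $x>x_0$, so it leaves the posterior mean at most $x_0$. Type $t$ therefore obtains
\[
\int_{\{q\in Q^+:\ \tau(q)\le s\}}v(q)\,[\mu_t(q)-\mu_{\tau(q)}(q)]\dd q
\]
from reporting $s$. On $Q^+$ the density $\mu_t(q)$ is non-decreasing in $t\in T$, because $\partial_t\log\mu_t=x-m(t)\ge0$. So this utility is maximal and non-negative at $s=t$. The revenue is $S^+(1)$ by Fubini's theorem.

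\emph{Optimality.} By the proof of Lemma~\ref{lem:upper} with $c=1$, it suffices to establish \eqref{eq:down} for any feasible mechanism. Let type $s$ take action $a$ with probability $\pi^a(q)$, and put $\gamma=\sum_a\pi^au_a\le v$. He could replace any action by the passive one, so $\int\pi^au_a\mu_s\ge0$ for each $a$. Define $b=b(s)$ by $V_s(b)=\int\gamma\mu_s$. We need $\int\gamma\mu_t\ge V_t(b)$ for $t\ge s$.

If $b=1$, then $\gamma=v$ almost everywhere and we are done. Otherwise let $\ell=\mu_t/\mu_s$. We claim that for each $a$,
\begin{equation}\label{eq:peraction}
\int_0^1\pi^au_a\,[\ell-\ell(b)]\,\mu_s\ \ge\ \int_0^b\pi^av\,[\ell-\ell(b)]\,\mu_s.
\end{equation}
If $u_a\ge0$ on $(b,1)$, this holds pointwise. If $u_a<0$ everywhere, then $\pi^a=0$ almost everywhere. In the remaining case, $u_a$ is negative below and non-negative above some $z\in(b,1)$. The left side then equals
\[
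\int\pi^au_a\,[\ell-\ell(z)]\,\mu_s+[\ell(z)-\ell(b)]\int\pi^au_a\mu_s\ \ge\ 0,
\]
while the right side is at most $0$. Summing \eqref{eq:peraction} over $a$ and using $V_s(b)=\int\gamma\mu_s$ gives $\int\gamma\mu_t\ge V_t(b)$. \qed

\subsection{Proof of Theorem~\ref{thm:taste}}\label{app:taste}

By symmetry we consider only types $t\le0$. Let $R(y,t)=w(y,t)[\frac12-F(t)]$. For $y>0$, this function of $t$ is positive and strictly log-concave on $(-y/\kappa,0)$, and it vanishes at both ends. So $\tau(y)$ is unique. Write
\[
\nu=y+\kappa t,\qquad \eta=\frac{\frac12-F(t)}{f(t)},\qquad \theta=1+\frac{\eta\rho(\kappa+\rho)t}{\sigma^2}.
\]
Differentiating gives $\partial_tR=-f(t)\mu_t(y)J(y,t)$, where
\begin{equation}\label{eq:virtual}
J=\nu-\eta\left[\kappa+\frac{\nu\rho(y-\rho t)}{\sigma^2}\right]=\theta\nu-\frac{\eta\rho\nu^2}{\sigma^2}-\eta\kappa\ \le\ \theta\nu.
\end{equation}
Hence $I_t=\{y:\nu>0,\ J\ge0\}=\{y>0:\tau(y)\le t\}$. The proposed mechanism collects $\int_0^\infty R(y,\tau(y))\dd y$ from the negative types.

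\emph{Feasibility.} Let $I=I_s$ for some $s\le0$, and let $Z=\RR\setminus(I\cup-I)$. After reporting $s$ or $-s$, a pure strategy acts on a union of some of the sets $I$, $-I$ and $Z$. We have $w(\cdot,t)\le0$ on $-I$. We also have $\int_Zw(y,t)\dd y\le\int_Zy\mu_t(y)\dd y\le0$, because $Z$ is symmetric and $\mu_t(y)\le\mu_t(-y)$ for $y>0$. So either report gives type $t$ at most
\[
\max\left\{0,\ \int_I[w(y,t)-w(y,\tau(y))]\dd y\right\}.
\]
For $y>0$, the function $w(y,\cdot)$ is non-positive up to $-y/\kappa$ and increasing on $[-y/\kappa,0]$. The integrand is therefore non-negative exactly on $I_t$. So reporting truthfully and following the advice is optimal, and it gives at least the outside option $0$.

\emph{Optimality.} In any feasible mechanism, the buyer's utility is
\[
U(t)=\max_s\left\{\int\pi_s(y)w(y,t)\dd y-p(s)\right\}\ \ge\ 0,
\]
with the maximum attained at $s=t$. The functions being maximized are differentiable in $t$, and their derivatives are uniformly bounded on compact intervals. By the envelope theorem \citep[Theorem 2]{MS}, $U$ is locally absolutely continuous, with $U'(t)=\int\pi_t\,\partial_tw\dd y$ almost everywhere. Integrating by parts and using $U(-N)\ge0$,
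\[
\int_{-N}^0p(t)f(t)\dd t\ \le\ \int_{-N}^0f(t)\int\pi_t\,J\,\mu_t\dd y\dd t\qquad\text{for every }N>0.
\]
We claim that the inner integral is at most $\int_{I_t}J\mu_t\dd y$. If $\theta\ge0$, then \eqref{eq:virtual} shows that $J\le0$ wherever $\nu\le0$, so the claim holds pointwise. If $\theta<0$, then \eqref{eq:virtual} and obedience give $\int\pi_tJ\mu_t\le\theta\int\pi_tw\le0$, which again suffices. Letting $N\to\infty$, the revenue from negative types is at most
\[
\int_0^\infty\int_{\tau(y)}^0-\partial_tR(y,t)\dd t\dd y=\int_0^\infty R(y,\tau(y))\dd y,
\]
which the proposed mechanism attains. \qed

\end{document}
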